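# Selecting One Kernel Can Take Polynomially More Kernel Evaluations Than Combining All of Them

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many kernel entries must be evaluated to solve the multi-label multiple kernel learning (MKL) formulation of Ji, Sun, Jin and Ye. We consider $p$ candidate $n\times n$ kernels with diagonal entries at most $1/n$, a small regularization parameter $\lambda$, and a fixed additive error in an objective normalized to $[0,1]$. We show that selecting the best individual kernel takes $\tilde\Theta(p/\lambda^2)$ evaluations in the worst case. The lower bound holds for adaptive randomized algorithms, for a single label, and for every fixed error below one. On the hard instances it equals the size of the entire input up to logarithmic factors. In contrast, a near-optimal convex combination can be learned from $\tilde O(\lambda^{-2}+p\lambda^{-4/3})$ evaluations. For error at most $1/20$, this task needs $\tilde\Omega(\lambda^{-2})$ evaluations even with two kernels. At such an error and for $2\le p\le\lambda^{-2/3}$, both complexities are therefore determined up to logarithmic factors, and they differ by a factor of $p$.

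## 1 Introduction

Multiple kernel learning replaces the choice of one kernel by an optimization over combinations of kernels. Ji et al. [1] developed such a formulation for multi-label data, solved it by smoothing, and compared the learned kernel with the best individual kernel. Their algorithms use all $pn^2$ kernel entries. In their application each entry requires matching two groups of images, so it is natural to ask how many entries any method must compute.

Known lower bounds do not answer this question. Cesa-Bianchi et al. [2] bound the number of entries needed to output a good predictor. Fernández et al. [3] give a nearly tight bound for approximating the ridge regression solution. Both arguments use the fact that the output has a coefficient for each data point, whereas a choice between two kernels is one bit. Lower bounds for estimating the attainable regression error [4, 5] count samples, and $m$ samples have $m^2$ kernel entries. The query lower bounds for linear systems and matrix functions in [6, 7] concern sparse matrices.

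In this paper, we construct kernels for which deciding between a nearly perfect and a nearly useless fit requires reading the whole matrix, up to logarithmic factors. This gives an $\tilde\Omega(p/\lambda^2)$ bound for selecting a kernel and an $\tilde\Omega(\lambda^{-2})$ bound for learning the weights. It also shows that estimating $h^TA^{-1}h$ within a constant factor needs $n^2/\operatorname{polylog}n$ entries of $A$, even at polylogarithmic condition number. We are not aware of earlier near-quadratic bounds for these tasks. The instance transmits a sign along a path, as in the clock construction of [8], and hides each link in Gaussian noise. For a fixed set of observations, related models can be analyzed by information percolation [9]. To handle adaptive observations, we show that the posterior stays strongly log-concave, in the spirit of [10], and apply a Combes–Thomas estimate [11].

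We then show that the best combination can be found at much lower cost than the best individual kernel, although its objective value is at least as good. Up to logarithmic factors, combining $\lambda^{-2/3}$ kernels costs no more than combining two. The algorithm is a Frank–Wolfe method [12]. It builds on Nyström approximation [13], randomized truncation [14], variance reduction by deflation [15], and sketch switching [16].

## 2 Multi-label Kernel Learning with Entry Queries

### 2.1 Selection and Combination

In [1], the labels are encoded by a matrix $H\in\mathbb R^{n\times k}$ such that $I-HH^T$ is a hypergraph Laplacian, or its analogue for kernel canonical correlation analysis (KCCA). For KCCA with one label, $H$ is the normalized indicator of the labeled points. We scale $H$ so that $\|H\|_F=1$. Eliminating $Z$ from Theorem 2.1 of [1] gives the problem

$$J^*=\min_{\theta\ge0,\ \sum_j\theta_j=1}J(K(\theta)),\qquad K(\theta)=\sum_{j=1}^p\theta_jK_j,\qquad J(K)=\operatorname{tr}\!\big(H^T(I+K/\lambda)^{-1}H\big).\tag{1}$$

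Note that $0\le J\le1$. We assume that $p\ge2$, that $0<\lambda\le1$, and that each $K_j$ is positive semidefinite with diagonal entries at most $1/n$. The last condition holds for every constant-diagonal kernel under the unit-trace normalization of [1].

An algorithm knows $H$ and $\lambda$, and a query returns one exact entry of one kernel. The algorithm may be adaptive and randomized, and must succeed with probability $2/3$ on every input. Its cost is its worst-case number of queries. We consider two tasks:

- **$\varepsilon$-selection:** output $j$ with $J(K_j)\le\min_iJ(K_i)+\varepsilon$.
- **$\varepsilon$-combination:** output weights $\theta$ with $J(K(\theta))\le J^*+\varepsilon$.

### 2.2 The Complexity Bounds

Our results are stated in the following two theorems:

**Theorem 2.1.** *Fix $\varepsilon\in(0,1)$. For all sufficiently small $\lambda$ and all $p\ge2$:*

*(a) $\varepsilon$-selection requires $\tilde\Omega(p/\lambda^2)$ queries;*

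*(b) if $\varepsilon\le1/20$, then $\varepsilon$-combination requires $\tilde\Omega(1/\lambda^2)$ queries.*

*Both bounds hold for KCCA with one label, some $n=\tilde\Theta(1/\lambda)$, and kernels with constant diagonal and unit trace. The notation hides powers of $\log(1/\lambda)$ and constants depending on $\varepsilon$.*

**Theorem 2.2.** *Under the assumptions of Section 2.1, for all $n$, $k$ and $\varepsilon\in(0,1)$, $\varepsilon$-selection can be solved with $\tilde O(p/\lambda^2)$ queries, and $\varepsilon$-combination with $\tilde O(\lambda^{-2}+p\lambda^{-4/3})$ queries. The notation hides polynomials in $1/\varepsilon$ and $\log(p/\lambda)$.*

Below, $C$ denotes an absolute constant that may change between occurrences. We use the following result of Tropp [17]. For an adapted sequence of symmetric $d\times d$ matrices with finite conditional exponential moments,

$$\mathbb E\operatorname{tr}\exp\Big(\sum_tX_t-\sum_t\log\mathbb E_{t-1}e^{X_t}\Big)\le d.$$

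Markov's inequality gives two consequences. First, if $A_t$ is predictable and $\xi_t$ is standard normal given the past, then

$$\Pr\Big[\lambda_{\max}\Big(\sum_t\xi_tA_t\Big)\ge s,\ \Big\|\sum_tA_t^2\Big\|\le w\Big]\le d\,e^{-s^2/(2w)}.\tag{2}$$

Second, let $0\preceq X_t\preceq RI$, $Y=\sum_t\mathbb E_{t-1}X_t$ and $0<\delta\le1$. Since $e^{\pm\delta x}\le1\pm\delta x+\delta^2x$ on $[0,1]$, with probability at least $1-2de^{-\Lambda}$ we have

$$(1-\delta)Y-\frac{R\Lambda}{\delta}I\ \preceq\ \sum_tX_t\ \preceq\ (1+\delta)Y+\frac{R\Lambda}{\delta}I.\tag{3}$$

## 3 The Hard Instance

In this section, we construct a random kernel whose quality is determined by a sign $b\in\{\pm1\}$. Fix a constant $c\ge1$. All asymptotics in Sections 3 and 4 are for $\lambda\to0$. Set

$$\ell=\lceil\log(1/\lambda)\rceil,\quad L=\ell^8,\quad q=2\ell^4+1,\quad\eta=\frac3{\sqrt L},\quad\kappa=\frac{\sqrt\eta}{q},\quad\omega=\frac{\kappa^2}{q+1}.$$

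The coordinates are divided into layers $V_0,\dots,V_{q+1}$. Even layers have size $m$ and odd layers have size $Lm$. We take the largest $m$ for which the total size $n_0$ is at most $\omega/(2c\lambda)$. Then $m$ and $n_0$ are both $\tilde\Theta(1/\lambda)$. We call $V_1,\dots,V_q$ the inner layers and put $\tau=m^{-1/3}$.

Let $\Omega$ have rows indexed by the even inner layers and columns indexed by the odd layers. Its entries are independent standard normals between consecutive layers and zero elsewhere. On the inner layers, define

$$W=\frac1{\sqrt{2Lm}}\begin{pmatrix}0&\Omega\\\Omega^T&0\end{pmatrix},\qquad T=(1+2\eta)I-W.$$

Let $\psi(x)=1/(1+2\eta-x)$ for $|x|\le1+\eta$, extended continuously by constants. The law of $W$ is invariant under orthogonal transformations within each layer. Hence $\mathbb E\psi(W)$ is block diagonal, with blocks $g_tI$ for some numbers $g_t>0$.

Independently of $\Omega$, we attach a vector $x_t\in\mathbb R^{V_t}$ to each inner layer:

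- $x_1=\mathbf 1$ and $x_q=b\mathbf 1$;
- on the other odd layers, the entries are independent uniform signs;
- on the even inner layers, the entries are independent standard normals.

Define

$$w_t=\frac{x_t}{\sqrt{g_t|V_t|}}\quad(1\le t\le q),\qquad w_0=\frac{\kappa\mathbf 1_{V_0}}{\sqrt m},\qquad w_{q+1}=\frac{b\kappa\mathbf 1_{V_{q+1}}}{\sqrt m},\qquad h=\frac{\mathbf 1_{V_0\cup V_{q+1}}}{\sqrt{2m}}.$$

Write $F=[w_1,\dots,w_q]$ and $\Gamma=F^T\psi(W)F$. The following lemma collects the properties of the noise that we need:

**Lemma 3.1.** *We have $g_tg_{t+1}\ge1/(24\eta)$ for $1\le t<q$. Moreover, the event $\mathcal A=\{\|W\|\le1+\eta,\ \|\Gamma-I\|\le\tau\}$ has probability $1-o(1)$.*

*Proof.* The columns of $\Omega$ in one odd layer form a Gaussian matrix with at most $2m$ rows and $Lm$ columns. By the standard Gaussian bound, its singular values lie in $\sqrt{Lm}\,[1-\eta,1+\eta]$ with probability at least $1-2e^{-m/2}$. Each row of $\Omega$ belongs to exactly two such matrices. Thus, with probability $1-o(1)$,

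$$(1-\eta)^2I\preceq\Omega\Omega^T/(2Lm)\preceq(1+\eta)^2I.$$

On this event $\|W\|\le1+\eta$ and $\psi(W)=T^{-1}$. The block of $T^{-1}$ on the even layers is then

$$(1+2\eta)\big((1+2\eta)^2I-\Omega\Omega^T/(2Lm)\big)^{-1}\succeq I/(6\eta).$$

Since $\psi\ge1/3$ everywhere, we obtain $g_t\ge1/(8\eta)$ for even $t$ and $g_t\ge1/3$ for odd $t$.

Given the vectors $x_t$, the mean of $\Gamma$ is diagonal with entries $\|x_t\|^2/|V_t|$. These have mean one and variance at most $2/m$. The function $\psi$ is $\eta^{-2}$-Lipschitz, and so is the induced map on symmetric matrices in the Frobenius norm. The Gaussian Poincaré inequality therefore bounds the conditional variance of $\Gamma_{st}$ by $C\eta^{-4}\|w_s\|^2\|w_t\|^2/(Lm)$. It follows that $\mathbb E\|\Gamma-I\|_F^2\le\ell^C/m$, and Markov's inequality completes the proof. □

We now define

$$G^b=\big(T+3\tau I-FF^T\big)+\frac12\sum_{t=0}^{q}(w_t-w_{t+1})(w_t-w_{t+1})^T,\tag{4}$$

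where the first term acts on the inner layers only. The next lemma shows that, in the objective, $G^+$ behaves like zero and $G^-$ like $\omega hh^T$:

**Lemma 3.2.** *Let $a_+=0$ and $a_-=1$. On $\mathcal A$, we have $0\preceq G^b\preceq CI$. Uniformly for $s,s'\in[0,c]$, we also have*

$$h^T\big(I+sG^b/\omega+s'hh^T\big)^{-1}h=\frac1{1+sa_b+s'}+o(1).\tag{5}$$

*Proof.* On $\mathcal A$ we have $\eta I\preceq T\preceq3I$ and $F^TT^{-1}F\preceq(1+\tau)I$. Hence $FF^T\preceq(1+\tau)T\preceq T+3\tau I$. So the first term of Eq. (4) is positive semidefinite, and the mutually orthogonal vectors $w_t$ have bounded norms. This proves the first claim.

By the Cauchy–Schwarz inequality along the path,

$$G^b\succeq\frac{(w_0-w_{q+1})(w_0-w_{q+1})^T}{2(q+1)}\succeq a_b\,\omega\,hh^T.$$

This gives the upper bound in Eq. (5).

For the lower bound, interpolate linearly between $\alpha_0=\kappa/\sqrt2$ and $\alpha_{q+1}=b\kappa/\sqrt2$. Put $\alpha=(\alpha_1,\dots,\alpha_q)$ and $u=T^{-1}F\Gamma^{-1}\alpha$. Then $F^Tu=\alpha$ and

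$$u^TTu=\alpha^T\Gamma^{-1}\alpha\le(1+2\tau)\|\alpha\|^2,\qquad\|u\|^2\le2\|\alpha\|^2/\eta\le2/q.$$

The vector $v=h+u$ satisfies $h^Tv=1$, $\|v\|^2=1+o(1)$, and $w_t^Tv=\alpha_t$ for all $t$. The first term of Eq. (4) contributes $O(\tau)=o(\omega)$ to $v^TG^bv$, and the second contributes exactly $a_b\omega$. The lower bound now follows from $h^TA^{-1}h\ge(h^Tv)^2/(v^TAv)$, valid for $A\succ0$. □

The terms $w_tw_t^T$ with $1\le t\le q$ cancel in Eq. (4), and $w_qw_{q+1}^T$ does not depend on $b$. Consequently, every entry of $G^b$ is a known constant, except for those between consecutive inner layers. Up to a known factor, such an entry is

$$Y_{ij}=\Omega_{ij}+\beta_{ij}\,\sigma_i\,\chi_j.\tag{6}$$

Here $\sigma_i$ is the Gaussian variable at the even-layer coordinate $i$, and $\chi_j$ is the sign at the odd-layer coordinate $j$. Between $V_t$ and $V_{t+1}$ we have $\beta_{ij}=(2mg_tg_{t+1})^{-1/2}$. By Lemma 3.1,

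$$\beta_{ij}^2\le\beta^2:=\frac{36}{\sqrt L\,m}.\tag{7}$$

It remains to make the diagonal constant. For $A\succeq0$ of order $n_0$ with diagonal entries at most $1/n_0$, set $\Sigma=I/n_0-\operatorname{diag}(A)$ and

$$K[A]=\frac12\begin{pmatrix}A+\Sigma&A-\Sigma\\A-\Sigma&A+\Sigma\end{pmatrix}.$$

This matrix has order $n=2n_0$ and diagonal $1/n$. It acts as $A$ on vectors $(u,u)$ and as $\Sigma$ on vectors $(u,-u)$, so it is positive semidefinite. We take $H=(h,h)/\sqrt2$, which is a normalized indicator. The objective of a combination of matrices $K[A_j]$ then equals that of the same combination of the $A_j$ with label vector $h$.

The hard kernel is $K^b=K[c\lambda G^b/\omega]$, conditioned on $\mathcal A$. It is well defined because the diagonal of $G^b$ is at most $2$. That diagonal is known, so a query to $K^b$ reveals at most one value $Y_{ij}$.

## 4 Proving the Lower Bounds Using Log-concavity

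We show that $m^2$ adaptive observations of the form in Eq. (6) reveal almost nothing about $b$. In the two lemmas below we do not condition on $\mathcal A$. We may assume that the algorithm is deterministic and queries exactly $m^2$ distinct pairs. All estimates are uniform over algorithms.

Let $B_{ij}=\beta_{ij}Y_{ij}$ if $(i,j)$ is queried, and $B_{ij}=0$ otherwise. Let $\Delta$ be diagonal, where $\Delta_{ii}$ is the sum of $\beta_{ij}^2$ over the queried pairs in row $i$. By Eq. (7), $\|\Delta\|\le72\sqrt L$. The matrix $BB^T$ may be large, but the following lemma shows that it exceeds $\Delta$ only slightly:

**Lemma 4.1.** *For either value of $b$, we have $BB^T\preceq\Delta+I/2$ with probability $1-o(1)$.*

*Proof.* Condition on the vectors $x_t$, and assume $\max_i|\sigma_i|\le C\sqrt\ell$, which holds with probability $1-o(1)$. The successively queried entries $\xi_1,\xi_2,\dots$ of $\Omega$ are then independent standard normals, and each query is determined by the earlier ones. Write $B=B_0+B_1$, where $B_0$ is the noise part and $B_1$ the signal part. We have

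$$\|B_1\|\le\|B_1\|_F\le C\beta^2m\sqrt\ell\le C\sqrt{\ell/L}.\tag{8}$$

The diagonal entries of $B_0B_0^T-\Delta$ are martingales. Their second moments sum to at most $2\beta^4m^2=o(1)$, so they are all at most $1/8$ with probability $1-o(1)$.

Suppose that query $t$ is $(i,j)$, and let $y$ be column $j$ of $B_0$ just before this query. Set $A_t=\beta_{ij}(e_iy^T+ye_i^T)$. The off-diagonal part of $B_0B_0^T$ is $\sum_t\xi_tA_t$. Since $y_i=0$,

$$A_t^2\preceq\beta^2\big(\|y\|^2e_ie_i^T+yy^T\big).$$

Let $B^{[d]}$ retain the first $d$ queried entries of each column of $B_0$, and let $I_d$ be the set of columns queried more than $d$ times. With a subscript denoting restriction to columns, we obtain

$$\Big\|\sum_tA_t^2\Big\|\le\beta^2\|B_0\|_F^2+\beta^2\sum_{d=0}^{2m-1}\big\|B^{[d]}_{I_d}\big\|^2.\tag{9}$$

With probability $1-o(1)$, we have $\|B_0\|_F^2\le2\beta^2m^2$.

For fixed $d$ and unit vectors $u,v$, the quantity $u^TB^{[d]}v$ is a sum of the $\xi_t$ with predictable coefficients whose squares sum to at most $\beta^2$. It exceeds $s$ in absolute value with probability at most $2e^{-s^2/(2\beta^2)}$. There are at most $qm$ rows and at most $n_0^r$ column sets of size $r$. For each such set, $1/4$-nets for $u$ and $v$ contain at most $9^{qm+r}$ pairs. A union bound shows that, with probability $1-o(1)$,

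$$\big\|B^{[d]}_I\big\|^2\le C\beta^2(qm+|I|\ell)\qquad\text{for all }d<2m\text{ and all }I.$$

Since $\sum_d|I_d|=m^2$, the right side of Eq. (9) is at most $C\beta^4qm^2\le C\ell^{-4}$.

Eq. (2) with $s=1/8$ now gives $B_0B_0^T\preceq\Delta+I/4$ with probability $1-o(1)$. In particular, $\|B_0\|\le CL^{1/4}$. By Eq. (8), $2\|B_0\|\|B_1\|+\|B_1\|^2=o(1)$, which proves the lemma. □

This inequality makes the posterior of the Gaussian variables strongly log-concave, which leads to the following lemma:

**Lemma 4.2.** *The transcripts for $b=1$ and $b=-1$ have total variation distance $o(1)$.*

*Proof.* Fix a transcript satisfying the conclusion of Lemma 4.1. The queries are functions of earlier answers, and $\chi_j^2=1$. Hence its likelihood given all hidden variables is proportional to $\exp(\sigma^TB\chi-\sigma^T\Delta\sigma/2)$.

We sum over the hidden signs and integrate over $\sigma$. Up to a factor independent of $b$, the likelihood given $b$ is $e^{\Phi(1,b)}$, where

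$$\Phi(a,b)=\log\int\exp\big(-U(\sigma)+a\,y_0^T\sigma+b\,y_1^T\sigma\big)\,d\sigma,$$

$$U(\sigma)=\tfrac12\sigma^T(I+\Delta)\sigma-\sum_{j\notin V_1\cup V_q}\log\cosh\big((B^T\sigma)_j\big).$$

The vectors $y_0=B\mathbf 1_{V_1}$ and $y_1=B\mathbf 1_{V_q}$ are supported on $V_2$ and $V_{q-1}$, respectively. Their squared norms are at most $CL^{3/2}m$. The Hessian of $U$ is block tridiagonal over the even inner layers, and

$$\tfrac12I\preceq I+\Delta-BB^T\preceq\nabla^2U\preceq I+\Delta\preceq73\sqrt L\,I.\tag{10}$$

Let $\gamma=L^{-1/4}/20$, and let $D$ be the diagonal matrix equal to $e^{\gamma r}$ on $V_{q-1-2r}$. Consider any symmetric block tridiagonal $Q$ with $I/2\preceq Q\preceq73\sqrt L\,I$, and let $Q_o$ be its part outside the diagonal blocks. Conjugation by alternating block signs shows that $\|Q_o\|\le\|Q\|$. The symmetric part of $DQD^{-1}$ is therefore

$$Q+(\cosh\gamma-1)Q_o\succeq I/4.\tag{11}$$

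For fixed $a$, run the two Langevin diffusions with drifts $-\nabla U+ay_0\pm y_1$ from the same point with the same Brownian motion. Their difference satisfies $\dot v=-Qv+2y_1$, where $Q$ is an average of Hessians of $U$. By Eq. (11) and $Dy_1=y_1$,

$$\tfrac12\tfrac{d}{dt}\|Dv\|^2\le-\tfrac14\|Dv\|^2+2\|Dv\|\|y_1\|.$$

Thus $\|Dv\|\le8\|y_1\|$ at all times. By strong convexity, the means of the diffusions converge to the means of the densities defining $\Phi(a,\pm1)$. It follows that

$$|\partial_a\Phi(a,1)-\partial_a\Phi(a,-1)|\le8\|D^{-1}y_0\|\|y_1\|\le CL^{3/2}m\,e^{-\gamma(\ell^4-1)}=o(1),$$

because $\gamma\ell^4=\ell^2/20$.

Since $U$ is even, $\Phi(0,1)=\Phi(0,-1)$. Integrating over $a\in[0,1]$ shows that the likelihood ratio of the transcript is $1+o(1)$. By Lemma 4.1, such transcripts have probability $1-o(1)$ under both signs. □

Conditioning on $\mathcal A$ changes each distribution by $o(1)$. Hence $m^2$ queries distinguish $K^+$ from $K^-$ with advantage only $o(1)$.

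*Proof of Theorem 2.1.* (a) Choose $c$ with $c/(1+c)>\varepsilon$. Draw $j^*$ uniformly, let kernel $j^*$ be a copy of $K^-$, and let the others be independent copies of $K^+$. By Eq. (5), $J(K^+)=1-o(1)$ and $J(K^-)=1/(1+c)+o(1)$. So $j^*$ is the only correct answer.

Suppose that an algorithm makes at most $pm^2/100$ queries. Consider the event that it outputs $j^*$ or attempts more than $m^2$ queries to kernel $j^*$. If that kernel is also drawn as $K^+$, the run is independent of $j^*$, and the event has probability at most $1/p+1/100$. The event can be decided with $m^2$ queries to kernel $j^*$ by simulating the other kernels. Its probability on the actual instance is thus at most $0.51+o(1)<2/3$.

(b) Take $c=1$ and $K_1=K^b$, and let all other kernels equal $K[\lambda hh^T/2]$. By Eq. (5),

$$J(K(\theta))=\frac{2}{3-b\theta_1}+o(1).$$

For $b=1$, any $\theta_1\ge1/2$ has error at least $2/15-o(1)$. For $b=-1$, any $\theta_1\le1/2$ has error at least $1/14-o(1)$. A correct output therefore determines $b$, which needs more than $m^2$ queries. □

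Applying the same argument to $A=I+cG^b/\omega$ with a large constant $c$ gives a statement about linear systems:

**Corollary 4.3.** *Fix any approximation factor. For infinitely many $n$, estimating $h^TA^{-1}h$ within this factor requires $n^2/\operatorname{polylog}n$ adaptive entry queries, even when $h$ is known and $A$ is an $n\times n$ positive definite matrix with condition number $\operatorname{polylog}n$.*

## 5 Solving the Combination Problem Using the Frank–Wolfe Method

We first give an algorithm with cost $\tilde O(n/\lambda+p\lambda^{-4/3})$, allowing $\|H\|_F\le1$ and hidden powers of $\log n$. We then reduce $n$ to $\tilde O(1/\lambda)$. Let $\delta=\varepsilon/1000$, and let $\Lambda=C\log(np/(\delta\lambda))$ for a sufficiently large $C$.

### 5.1 Estimating Kernels and Scores

Draw independent uniform indices from $[n]$. Let $I_r$ consist of the first $2^r$ of them if $2^r<n$, and let $I_r=[n]$ otherwise. For a candidate kernel $K$, let $K^{(r)}=K_{:,I_r}K_{I_r,I_r}^{\dagger}K_{I_r,:}$ be its Nyström approximation. Put $K^{(-1)}=0$ and $P_r=K^{(r)}-K^{(r-1)}$.

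**Lemma 5.1.** *With probability at least $0.99$, all candidate kernels satisfy $0\preceq P_r\preceq K-K^{(r-1)}\preceq8\Lambda2^{-r}I$ for all $r\ge0$.*

*Proof.* Write $K$ as the Gram matrix of vectors $\phi_i\in\mathbb R^n$. Then $K^{(r)}$ is the Gram matrix of their projections onto the span of $\{\phi_i:i\in I_r\}$, which gives the first two inequalities.

Apply Eq. (3), with $1/2$ in place of $\delta$, to $s$ sampled matrices $n\phi_i\phi_i^T\preceq I$. Their sum vanishes on the orthogonal complement of the sampled vectors. Hence the compression of $\sum_i\phi_i\phi_i^T$ to that complement has norm at most $4\Lambda/s$. This is also the norm of the Nyström residual. Take $s=2^{r-1}$ and a union bound. The cases $r=0$ and $I_{r-1}=[n]$ are immediate. □

We condition on this event. A *sample of $K$* is the matrix $X$ that equals $2^{r+1}P_r$ with probability $2^{-r-1}$, for $r\ge0$. It satisfies

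$$\mathbb EX=K,\qquad0\preceq X\preceq RI,\qquad R:=16\Lambda.$$

Computing $P_r$ takes at most $n2^r$ queries, and $P_r=0$ for $r>\lceil\log_2n\rceil$. A sample thus costs $\tilde O(n)$ queries in expectation.

The Frank–Wolfe step also needs the score $\rho(Z)=(\operatorname{tr}(Z^TKZ)/\lambda)^{1/2}$ of each kernel. We write $\rho_j$ for the score of $K_j$ and $z_i$ for row $i$ of $Z$.

**Lemma 5.2.** *There is a random function $\hat\rho$, called a sketch, such that $|\hat\rho(Z)-\rho(Z)|\le\delta$ with probability at least $1-e^{-\Lambda}$ for each fixed $Z$. Evaluating it on a fixed sequence $Z_0,\dots,Z_N$ takes $\tilde O(E^2\lambda^{-4/3})$ queries in expectation, where $E=1+\sum_i\max_t\|z_{t,i}\|^2$.*

*Proof.* Let $r_*=\lceil\frac23\log_2(1/\lambda)\rceil$. Write $K=\sum_{r=0}^{r_*}A_r$, where $A_r=P_r$ for $r<r_*$ and $A_{r_*}=K-K^{(r_*-1)}$. Since $\operatorname{tr}A_r\le1$, both $\|A_r\|$ and $\|A_r\|_F^2$ are at most $8\Lambda2^{-r}$. Set

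$$m_r=C\Lambda(r_*+1)2^{-r/2}/(\delta^2\lambda).$$

At level $r$, give each row an independent uniform number in $[0,1]$, drawn once for all inputs $Z$. Keep row $i$ if its number is below $\pi_i=\min\{1,m_r\|z_i\|^2\}$. Divide the kept rows by $\pi_i$ and set the others to zero. This gives an unbiased estimate $\hat Z_r$ with independent rows, each of variance at most $1/m_r$. With an independent copy $\hat Z_r'$, the estimate

$$\hat s=\lambda^{-1}\sum_r\operatorname{tr}(\hat Z_r^TA_r\hat Z_r')$$

has mean $\rho^2$ and variance at most

$$\lambda^{-2}\sum_r\left(\frac{2\|A_rZ\|_F^2}{m_r}+\frac{\|A_r\|_F^2}{m_r^2}\right)\le\frac{\delta^2\rho^2+\delta^4}{8}.$$

With probability at least $3/4$, we have $|\hat s-\rho^2|\le\delta\max\{\rho,\delta\}$, and hence $|\sqrt{\max\{\hat s,0\}}-\rho|\le\delta$. Let $\hat\rho$ be the median of $O(\Lambda)$ independent copies of this square root.

Over the whole sequence, each row sample at level $r$ uses at most $m_rE$ distinct rows in expectation. Each row needs its entries against $I_r$, and the block on $I_{r_*}$ needs at most $4^{r_*}$ entries. At level $r_*$ we also query all pairs between the two independent row samples. The expected total is

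$$\tilde O\Big(4^{r_*}+\sum_r2^rm_rE+m_{r_*}^2E^2\Big)=\tilde O(E^2\lambda^{-4/3}).\qquad\square$$

### 5.2 The Algorithm

The algorithm is given in Table 1. A sketch is discarded as soon as it influences the run. The uniform starting weights ensure that this happens only $\tilde O(1)$ times per kernel on average.

**Table 1: The sampled Frank–Wolfe method for multi-label MKL.**

- Set $\alpha=1/\lceil R\Lambda/(\delta^2\lambda)\rceil$ and $N=\lceil\alpha^{-1}\log(1/\delta)\rceil$.
- Let $\theta^0$ be uniform, and let $M_0$ be the average of $1/\alpha$ independent samples of uniformly chosen kernels.
- For each $j$, set $c_j=0$ and draw a sketch $\hat\rho_j$.
- **for** $t=0,\dots,N-1$ **do**
  - Set $Z_t=(I+M_t/\lambda)^{-1}H$.
  - For each $j$ with $|\hat\rho_j(Z_t)-c_j|>3\delta$, set $c_j=\hat\rho_j(Z_t)$ and replace its sketch by a fresh one.
  - Choose $j_t$ maximizing $c_j$, and draw a sample $X_t$ of $K_{j_t}$.
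  - Set $M_{t+1}=(1-\alpha)M_t+\alpha X_t$ and $\theta^{t+1}=(1-\alpha)\theta^t+\alpha e_{j_t}$.
- **end for**; return $\theta^N$.

Both $M_0$ and $M_N$ are sums of samples with deterministic coefficients at most $\alpha$. Their conditional means sum to $K(\theta^0)$ and $K(\theta^N)$, respectively. By Eq. (3), with probability at least $1-4ne^{-\Lambda}$,

$$K(\theta^0)\preceq2(M_0+\lambda I),\qquad M_N\preceq(1+\delta)K(\theta^N)+\delta\lambda I.\tag{12}$$

The next lemma bounds the movement of the iterates by the Rademacher–Menshov argument:

**Lemma 5.3.** *For any positive semidefinite $M_0,X_0,X_1,\dots$, we have $\sum_i\max_t\|z_{t,i}\|^2=\tilde O(1)$. If Eq. (12) holds and every sketch evaluation has error at most $\delta$, then there are $\tilde O(p)$ replacements.*

*Proof.* Let $\mu_t=(1-\alpha)^{-t}$, so that $\mu_N=O(\delta^{-2})$. The matrices $A_t=\mu_t(I+M_t/\lambda)$ increase in the semidefinite order. Put $Y_t=A_t^{-1}H$, $v_t=\operatorname{tr}(H^TY_t)\in[0,1]$, and $\|Y\|_0^2=\operatorname{tr}(Y^TA_0Y)$. For $s<t$,

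$$(A_s^{-1}-A_t^{-1})A_s(A_s^{-1}-A_t^{-1})\preceq A_s^{-1}-A_t^{-1}.$$

Hence $\|Y_s-Y_t\|_0^2\le v_s-v_t$. Also $\|Y_t\|_0\le1$ and $Z_t=\mu_tY_t$, so

$$\|Z_t-Z_s\|_0^2\le2\mu_N^2(v_s-v_t)+2(\mu_t-\mu_s)^2.$$

The sum of these squared increments over all dyadic intervals in $[0,N]$ is therefore $O(\mu_N^2\log N)$.

Every interval is a union of $O(\log N)$ dyadic intervals. Thus, for any seminorm, the sum of squared increments over nonoverlapping intervals is at most $O(\log N)$ times the sum over all dyadic intervals. Applying this to each row norm, and using $\sum_i\|z_i\|^2\le\|Z\|_0^2$, proves the first claim.

Between consecutive replacements for kernel $j$, at times $s<t$, we have $\rho_j(Z_t-Z_s)\ge|\rho_j(Z_t)-\rho_j(Z_s)|>\delta$. By Eq. (12), $\sum_j\rho_j(Z)^2\le2p\|Z\|_0^2$. Applying the same argument to each $\rho_j$ bounds the number of replacements by $p+O(p\mu_N^2\delta^{-2}\log^2N)$. □

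**Lemma 5.4.** *The algorithm in Table 1 solves $\varepsilon$-combination with probability at least $0.9$ within $\tilde O(n/\lambda+p\lambda^{-4/3})$ queries.*

*Proof.* Assign independent randomness in advance to the at most $N+1$ sketches of each kernel. Single out one sketch and fix all other randomness. This determines whether and when the sketch is started.

Consider the modified run in which this sketch never triggers a replacement. Its iterates do not depend on the sketch, and they agree with the real iterates up to and including the step at which the sketch is discarded. Lemmas 5.2 and 5.3 therefore apply. The sketch is accurate throughout its life with probability at least $1-Ne^{-\Lambda}$, and its expected cost, if started, is $\tilde O(\lambda^{-4/3})$.

By the choice of $\Lambda$, the probability that some evaluation is inaccurate or Eq. (12) fails is at most $\delta/(N+1)$. The expected number of sketches is then $\tilde O(p)$ by Lemma 5.3. Together with the $N+1/\alpha$ kernel samples, the expected cost is $\tilde O(n/\lambda+p\lambda^{-4/3})$.

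We next bound the error. Fix a step and omit the index $t$. Let $\gamma=\operatorname{tr}(Z^TMZ)/\lambda$, so that $J(M)=\|Z\|_F^2+\gamma$ and $\gamma\le1$. The identity

$$J(K)=\max_{Z'}\big\{2\operatorname{tr}(H^TZ')-\|Z'\|_F^2-\operatorname{tr}(Z'^TKZ')/\lambda\big\},$$

applied at the optimal combination with $Z'=Z$, gives

$$\max_j\rho_j(Z)^2\ge g:=J(M)-J^*+\gamma,\qquad g\le2.$$

If the evaluations at this step are accurate, then $|c_j-\rho_j(Z)|\le4\delta$ for all $j$. Hence $\rho_{j_t}(Z)\ge\max_j\rho_j(Z)-8\delta$, and so $\rho_{j_t}(Z)^2\ge g-23\delta$.

For $D=\alpha(X-M)/\lambda$, the resolvent identity gives

$$J(M_{t+1})\le J(M)-\operatorname{tr}(Z^TDZ)+\|DZ\|_F^2.$$

Since $\|X\|,\|M\|\le R$ and $2\alpha R/\lambda\le\delta$, the conditional mean of the last term is at most $\alpha\delta(\rho_{j_t}(Z)^2+\gamma)$. At an accurate step we conclude that

$$\mathbb E_tJ(M_{t+1})-J^*\le(1-\alpha)(J(M_t)-J^*)+26\alpha\delta.$$

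At an inaccurate step the same bound holds with an additional $3\alpha$. Iterating gives $\mathbb EJ(M_N)-J^*\le30\delta$.

Eq. (12) implies $J(K(\theta^N))\le(1+\delta)J(M_N)$. The nonnegative error of $\theta^N$ thus has mean at most $32\delta$. Markov's inequality, applied to the error and to the cost, completes the proof. □

### 5.3 Removing the Dependence on the Sample Size

Let $\|H\|_F=1$, let $h_i$ be row $i$ of $H$, and put $\pi_i=(1/n+\|h_i\|^2)/2$. Let $S$ have $m$ independent rows, each equal to $e_i^T/\sqrt{m\pi_i}$ with probability $\pi_i$. Denote by $J'(\theta)$ the objective for the kernels $SK_jS^T$ and the labels $SH$.

We use Theorem 1 of Srebro et al. [18] for the loss $t\mapsto t^2$. Consider a class of functions bounded by $\sqrt2$, with worst-case Rademacher complexity $\mathcal R_m$, and let $r=\mathcal R_m^2\log^3m+1/m$. With probability $0.99$, every $f$ in the class satisfies

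$$\mathbb Ef^2\le\hat{\mathbb E}f^2+C\Big(\sqrt{r\,\hat{\mathbb E}f^2}+r\Big),\tag{13}$$

where $\hat{\mathbb E}$ is the mean over $m$ independent samples.

**Lemma 5.5.** *There is $m=\tilde O(1/\lambda)$, independent of $n$ and $k$, with the following property. For any fixed weights $\theta^\circ$, with probability at least $0.9$, we have $J'(\theta^\circ)\le J(K(\theta^\circ))+\varepsilon$, and $J(K(\theta))\le J'(\theta)+\varepsilon$ for all $\theta$.*

*Proof.* Let $\Phi_\theta=[\sqrt{\theta_1}K_1^{1/2},\dots,\sqrt{\theta_p}K_p^{1/2}]$. Then

$$J(K(\theta))=\min_W\|H-\Phi_\theta W\|_F^2+\lambda\|W\|_F^2,$$

and $J'$ has the same form with the residual multiplied by $S$.

At the minimizer for $\theta^\circ$, the squared norms of the residual rows sum to at most one, and row $i$ has squared norm at most $4\pi_i/\lambda$. The sampled loss thus has variance at most $4/(\lambda m)$. Chebyshev's inequality proves the first claim.

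For the second claim, let $W$ minimize $J'(\theta)$ and put $U=\Phi_\theta W$. Both $\lambda\|W\|_F^2$ and $\|SU\|_F^2$ are at most $\|SH\|_F^2\le2$. We have

$$J(K(\theta))-J'(\theta)\le\big(1-\|SH\|_F^2\big)+2\big\langle(S^TS-I)H,U\big\rangle+\big(\|U\|_F^2-\|SU\|_F^2\big).$$

Each of the following three bounds holds for all $\theta$ with probability $0.99$. The first term is $O(m^{-1/2})$ by Chebyshev's inequality.

The matrix $K_j^{1/2}S^TSH$ is an average of independent matrices of Frobenius norm at most one. The bounded differences inequality and a union bound give $\max_j\|K_j^{1/2}(S^TS-I)H\|_F=O(\sqrt{\log p/m})$. Hence the second term is $O(\sqrt{\log p/(\lambda m)})$.

The functions $i\mapsto(\Phi_\theta w)_i/\sqrt{\pi_i}$, over all $\theta$ and $\|w\|\le1$, are bounded by $\sqrt2$. The same concentration bound gives $\mathcal R_m=O(\sqrt{\log p/m})$ for this class. Apply Eq. (13) to each column of $W$ by homogeneity, and sum using the Cauchy–Schwarz inequality. The third term is then $O(\sqrt{r/\lambda}+r/\lambda)$. A suitable $m=\tilde O(1/\lambda)$ makes the total at most $\varepsilon$. □

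*Proof of Theorem 2.2.* Apply Lemma 5.5 with error $\varepsilon/3$, taking $\theta^\circ$ optimal for the task in question. For selection, read all $pm^2$ sampled entries and return the best sampled kernel.

For combination, the sampled kernels have diagonal entries at most $2/m$, and $\|SH\|_F^2\le2$. Divide the kernels and $\lambda$ by $2$ and the labels by $\sqrt2$, which halves $J'$. Then apply Lemma 5.4 with $n=m$ and error $\varepsilon/6$, stopping if its query budget is exceeded. The total error is at most $\varepsilon$ with probability at least $0.8$. □

## 6 Conclusions and Future Work

We have studied the number of kernel evaluations needed by the formulation of [1], for kernels with diagonal entries at most $1/n$ and a fixed small error. For selecting one kernel, subsampling the data and then reading every kernel is optimal up to logarithmic factors. For combining up to $\lambda^{-2/3}$ kernels, the optimal cost is that of reading a single subsampled kernel, again up to logarithmic factors.

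Several questions lie outside these results. We have not proved that the term $p\lambda^{-4/3}$ is necessary for larger $p$. We have not optimized the dependence on $\varepsilon$ or the logarithmic factors, which are large. The lower bounds treat the kernel as a black box, and particular kernels, such as the pyramid match kernel used in [1], may admit cheaper selection.
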